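# An Exact Condition on the Operators for Strong Convergence of an Iterative Scheme for Sequences of Nearly Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scheme $x_{n+1}=P_C[\alpha_n\gamma Vx_n+(I-\alpha_n\mu F)T_nx_n]$ of Sahu, Kang, and Sagar in a real Hilbert space. We keep their assumptions on the steps and on the nearly nonexpansive mappings $T_n$, except that we drop their bound on the deviation between $T_n$ and $T_{n+1}$. Let $F$ and $V$ be uniformly continuous on bounded sets. We prove that every bounded sequence generated by such data converges strongly to the unique solution of the associated variational inequality if and only if $\mu F-\gamma V$ is strictly pseudomonotone and a positivity condition holds along asymptotic orbits of linear isometries. Boundedness is automatic if $C$ is bounded or a growth condition holds, as it does in the original theorem. We make the criterion explicit for matrices and for the class of all $L$-Lipschitzian $V$.

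## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, and $\operatorname{Fix}(T)$ for the fixed point set of $T$. An operator $A:C\to H$ is

1. *strictly monotone* if $\langle Ax-Ay,x-y\rangle>0$ for $x\ne y$, and *$\eta$-strongly monotone* ($\eta>0$) if $\langle Ax-Ay,x-y\rangle\ge\eta\|x-y\|^2$;
2. *strictly pseudomonotone* [1] if, for $x\neq y$, $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle>0$;
3. *of class $(S)_+$* [2] if $u_n\rightharpoonup u$ and $\limsup_n\langle Au_n,u_n-u\rangle\le0$ imply $u_n\to u$;
4. *$L$-Lipschitzian* if $\|Ax-Ay\|\le L\|x-y\|$, and *nonexpansive* if $L=1$.

A sequence $\mathcal T=\{T_n\}$ of self-mappings of $C$ is *nearly nonexpansive* [3] with respect to numbers $0\le a_n\to0$ if
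$$\|T_nx-T_ny\|\le\|x-y\|+a_n\qquad\forall x,y\in C,\ n\in\mathbb N.$$
We put $\operatorname{Fix}(\mathcal T)=\bigcap_n\operatorname{Fix}(T_n)$.

Moudafi [4] used a contraction to select a fixed point of a nonexpansive mapping, and Yamada [5] used a strongly monotone operator. Schemes containing both devices were developed by Marino and Xu [6], Tian [7], and Ceng et al. [8]. Building on these and on Aoyama et al. [9], Sahu, Kang, and Sagar [10] considered the iteration
$$x_1\in C,\qquad x_{n+1}=P_C\big[\alpha_n\gamma Vx_n+(I-\alpha_n\mu F)T_nx_n\big]\tag{1.1}$$
for the problem of finding $\tilde x\in\operatorname{Fix}(\mathcal T)$ with
$$\langle(\mu F-\gamma V)\tilde x,\tilde x-y\rangle\le0\qquad\forall y\in\operatorname{Fix}(\mathcal T).\tag{1.2}$$

**Theorem 1.1** (see [10, Theorem 3.1]). *Let $F:C\to H$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone, let $V:C\to H$ be $L$-Lipschitzian, and assume*
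$$0<\mu<2\eta/\kappa^2,\qquad 0\le\gamma L<\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}.\tag{1.3}$$
*Let $\mathcal T$ be nearly nonexpansive with respect to $\{a_n\}$ and converge pointwise to $T$, where $\operatorname{Fix}(T)=\operatorname{Fix}(\mathcal T)\ne\emptyset$. Let $\alpha_n\in(0,1)$, and assume:*

(a) *$\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(b) *$\sum|\alpha_{n+1}-\alpha_n|<\infty$ or $\alpha_{n+1}/\alpha_n\to1$;*

(c) *for each bounded $B\subset C$, the numbers $\sup_{x\in B}\|T_{n+1}x-T_nx\|$ are summable or are $o(\alpha_{n+1})$;*

(d) *$a_n/\alpha_n\to0$.*

*Then the sequence (1.1) converges strongly to the unique solution of (1.2).*

Karahan and Özdemir [11] extended this theorem to a two-step scheme, retaining (1.3) and a deviation condition. Aoyama and Kimura [12] reduced Yamada's method to Halpern's for strongly monotone Lipschitzian operators. Suzuki [13] replaced Moudafi's contraction by a Meir–Keeler contraction, while the recent work [14] on countable families uses an ordinary contraction. All these results assume a uniform modulus of monotonicity or contraction. Ogura and Yamada [15, 16] allowed paramonotone operators, but in finite dimensions and under further assumptions on the mapping.

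In this paper we determine exactly which pairs of operators, uniformly continuous on bounded sets, can be used in (1.1) when condition (c) is omitted. Since the $T_n$ need not be averaged, the iterates may circle around a fixed point, and $F$ and $V$ are then evaluated at different points of the orbit. The answer therefore cannot be expressed through $\mu F-\gamma V$ alone. Theorem 3.1 shows that the only obstructions are nonuniqueness in (1.2) and an undamped motion along an asymptotic orbit of a linear isometry. In particular, Theorem 1.1 holds without (c) and with (1.3) replaced by $\gamma L<\mu\eta$, and even this inequality is not necessary.

The proof uses several classical ideas: asymptotic centers [17], Banach limits in the study of anchored iterations [18], Furstenberg's passage from a sequence to an invariant measure [19], the isometric action of nonexpansive dynamics on limit sets [20], and Baillon's averaging argument [21].

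## 2. Preliminaries

From now on, $\mu>0$, $\gamma\ge0$, and $F,V:C\to H$ are uniformly continuous on bounded subsets of $C$. As $C$ is convex, they are bounded on bounded sets. We write $A=\mu F-\gamma V$.

**Definition 2.1.** The data $(\mathcal T,\{\alpha_n\})$ are *admissible* if $\mathcal T$ is nearly nonexpansive and converges pointwise to a mapping $T$ with $\operatorname{Fix}(T)=\operatorname{Fix}(\mathcal T)\ne\emptyset$, and $\alpha_n\in(0,1)$ satisfies (a), (b), and (d).

The pair $(\mu F,\gamma V)$ is *convergent* if, whenever admissible data and a starting point generate a bounded sequence (1.1), problem (1.2) has exactly one solution and the sequence converges strongly to it.

For admissible data, $T$ is nonexpansive, so $\operatorname{Fix}(\mathcal T)$ is closed and convex.

**Definition 2.2.** A sequence $\{z_n\}$ in $C$ *rotates about* $c\in C$ if there are $v\in H$ and a linear isometry $U:H\to H$ with $\operatorname{Fix}(U)=\{0\}$ such that
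$$z_n-c-U^nv\rightharpoonup0,\qquad\|z_n-c\|\to r>0.\tag{2.1}$$
The pair $(\mu F,\gamma V)$ satisfies *condition* (R) if every such sequence has
$$W:=\liminf_{N\to\infty}\frac1N\sum_{n=1}^N\langle\mu Fz_{n+1}-\gamma Vz_n,\ z_{n+1}-c\rangle>0.\tag{R}$$

Condition (R) involves neither $\mathcal T$ nor the steps. In finite dimensions it need only be tested on exact orbits $z_n=c+U^nv$ with $v\ne0$. Indeed, $U^{n_j}\to I$ for some $n_j\to\infty$, so (2.1) gives $c+U^kv=\lim_jz_{n_j+k}\in C$, and replacing $z_n$ by this orbit does not change $W$.

**Lemma 2.3** (see [22]). *For $x\in H$ and $y\in C$,*
$$\langle x-P_Cx,y-P_Cx\rangle\le0,\qquad\|x-y\|^2\ge\|x-P_Cx\|^2+\|y-P_Cx\|^2.$$

**Lemma 2.4** (von Neumann; see [23]). *Let $U$ be a linear isometry of a Hilbert space into itself and let $P$ be the orthogonal projection onto $\operatorname{Fix}(U)$. Then $N^{-1}\sum_{n<N}U^nv\to Pv$ for every $v$, and $PU=P$.*

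**Lemma 2.5.** *If $p_n,e_n$ are unit vectors with $p_n-e_n\rightharpoonup0$, then there are orthogonal operators $R_n$ on $H$ with $R_np_n=e_n$ and $R_nz\to z$ for every $z\in H$.*

*Proof.* Put $d_n=p_n-e_n$. Let $\{f_i\}$ be an orthonormal basis of the closed span of the $d_n$, and set $|x|_w=\sum_{i\ge1}2^{-i}|\langle x,f_i\rangle|\le\|x\|$. A bounded sequence in this span is weakly null exactly when it is null for $|\cdot|_w$.

If $d_n=0$, take $R_n=I$. If $0<\|d_n\|^2\le|d_n|_w$, then $\|d_n\|\le1$, so $p_n,e_n$ span a plane. Let $R_n$ rotate $p_n$ to $e_n$ in this plane and fix its orthogonal complement. Then $\|R_n-I\|=\|d_n\|\le|d_n|_w^{1/2}$.

Otherwise take $R_nz=z-2\langle z,b_n\rangle b_n$ with $b_n=d_n/\|d_n\|$, and note that $|b_n|_w\le|d_n|_w^{1/2}$. Since $|d_n|_w\to0$, the assertion follows. ∎

A *Banach limit* is a positive, shift-invariant linear functional $\mathfrak m$ on $\ell^\infty$ with $\mathfrak m(1)=1$. We write $\mathfrak m_nt_n$ for its value at $\{t_n\}$. Banach limits extend the ordinary limit and form a weak* compact set.

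## 3. Main Result

**Theorem 3.1.** *Let $\mu>0$, $\gamma\ge0$, and let $F,V:C\to H$ be uniformly continuous on bounded sets.*

(i) *The pair $(\mu F,\gamma V)$ is convergent if and only if it satisfies* (R) *and $\mu F-\gamma V$ is strictly pseudomonotone.*

(ii) *Condition* (R) *alone holds if and only if every bounded sequence (1.1) with admissible data is relatively compact and has all its cluster points in $\operatorname{Fix}(\mathcal T)$.*

(iii) *Every sequence (1.1) with admissible data is bounded if $C$ is bounded or if, as $\|x\|\to\infty$ in $C$,*
$$\limsup\frac{\|Fx\|}{\|x\|}<\infty,\qquad\limsup\frac{\gamma\|Vx\|}{\|x\|}<\liminf\frac{\mu\langle Fx,x\rangle}{\|x\|^2}.\tag{3.1}$$

*Proof.* In Steps 1–5 we fix admissible data and put $K=\operatorname{Fix}(\mathcal T)$ and $y_n=T_nx_n$. Steps 6 and 7 prove the necessity assertions.

**Step 1 (proof of (iii)).** Let $C$ be unbounded and assume (3.1). Fix $p\in K$ and numbers $\lambda<\beta<\beta'$ strictly between the two sides of the second inequality in (3.1). There is $M$ such that, for all $x\in C$,
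$$\gamma\|Vx\|\le\lambda\|x-p\|+M,\qquad\mu\langle Fx,x-p\rangle\ge\beta'\|x-p\|^2-M,$$
and $\mu^2\|Fx\|^2\le M(1+\|x-p\|^2)$. Hence there is $n_0$ such that, for $n\ge n_0$, we have $a_n\le\alpha_n$, $\alpha_n\beta\le1/2$, and
$$\|y_n-p-\alpha_n\mu Fy_n\|^2\le(1-\alpha_n\beta)^2\|y_n-p\|^2+3M\alpha_n.$$
If $n\ge n_0$, $R\ge1$, and $\|x_n-p\|\le R$, it follows that
$$\begin{aligned}\|x_{n+1}-p\|&\le(1-\alpha_n\beta)(R+\alpha_n)+3M\alpha_n+\alpha_n(\lambda R+M)\\&\le R-\alpha_n[(\beta-\lambda)R-4M-1].\end{aligned}$$
For large $R$, induction gives $\|x_n-p\|\le R$ for all $n\ge n_0$.

**Step 2 (basic inequalities).** In Steps 2–5, assume that $\{x_n\}$ is bounded and (R) holds. Then $\{y_n\}$ is bounded and $\|x_{n+1}-y_n\|=O(\alpha_n)$. Put
$$w_n(q)=\langle\mu Fx_{n+1}-\gamma Vx_n,\ x_{n+1}-q\rangle.$$
Expanding $\|y_n-q-\alpha_n(\mu Fy_n-\gamma Vx_n)\|^2$ and using (d) and uniform continuity, we get
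$$\|x_{n+1}-q\|^2\le\|x_n-q\|^2-2\alpha_nw_n(q)+o(\alpha_n)\qquad(q\in K).\tag{3.2}$$
Since $\|y_n-T_nz\|\le\|x_n-z\|+a_n$ and $T_nz\to Tz$, we also have
$$\|x_{n+1}-Tz\|^2\le\|x_n-z\|^2+o(1)\qquad(z\in C).\tag{3.3}$$

Let $D\subset C$ be the closed convex hull of $\{x_n\}$, with the weak topology. Since $D$ is bounded and separable, $Y=D\times[0,\sup_n\|x_n\|^2]$ is compact and metrizable. Let $\Omega$ be the compact set of cluster points of $\xi_n=(x_n,\|x_n\|^2)$ in $Y$. For $q\in H$, the function
$$d_q(u,s)=s-2\langle u,q\rangle+\|q\|^2=(s-\|u\|^2)+\|u-q\|^2$$
is continuous on $Y$, and $d_q(\xi_n)=\|x_n-q\|^2$. Thus $E=\inf_{q\in K}d_q$ is upper semicontinuous. By Lemma 2.3, the infimum is attained at $P_Ku$, and
$$d_q(u,s)\ge E(u,s)+\|q-P_Ku\|^2\qquad(q\in K).\tag{3.4}$$

Let $r^2$, with $r\ge0$, be the maximum of $E$ on $\Omega$. Suppose it is attained at $\xi^*=(u^*,s^*)$, and put $c=P_Ku^*$. If $r=0$, every subsequence of $\{x_n\}$ has a further subsequence converging strongly to a point of $K$, which is the conclusion in (ii). We assume $r>0$ and derive a contradiction in Steps 3 and 4.

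**Step 3 (construction of a Banach limit).** Let $Q=P_K(D)$, a bounded set containing $c$ and $K\cap D$. We claim that some Banach limit $\mathfrak m$ satisfies
$$\begin{gathered}\mathfrak m_nw_n(c)\le0,\qquad\mathfrak m_n\big(\|x_n-c\|^2-r^2\big)^+=0,\\\mathfrak m_n\big(r^2+\|q-c\|^2-\|x_n-q\|^2\big)^+=0\qquad(q\in Q).\end{gathered}\tag{3.5}$$

Choose $n_j\to\infty$ with $\xi_{n_j}\to\xi^*$, and fix $\delta\in(0,1)$. For large $j$, let $m_j$ be the largest index with
$$\Lambda_j:=\sum_{k=m_j}^{n_j-1}\alpha_k\ge\delta.$$
By (a), $m_j\to\infty$ and $\Lambda_j\to\delta$. Passing to a subsequence, assume $\xi_{m_j}\to\xi'=(u',s')\in\Omega$, and put $q_\delta=P_Ku'\in Q$. The maximality of $r$ and (3.4) give
$$d_{q_\delta}(\xi')\le r^2,\qquad d_q(\xi^*)\ge r^2+\|q-c\|^2\quad(q\in Q).\tag{3.6}$$

In what follows, the constants in $O(\cdot)$ do not depend on $\delta$ or on $q\in Q$. Sum (3.2) over the parts of $[m_j,n_j]$ before and after an index $k$. For each fixed $q\in Q$ we obtain, uniformly in $k\in[m_j,n_j]$ as $j\to\infty$,
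$$\begin{aligned}\|x_k-q_\delta\|^2&\le r^2+O(\delta)+o(1),\\\|x_k-q\|^2&\ge r^2+\|q-c\|^2-O(\delta)-o(1).\end{aligned}\tag{3.7}$$
Taking $q=q_\delta$ shows that $\|q_\delta-c\|=O(\sqrt\delta)$. By (3.6), $d_{q_\delta}(\xi')\le d_{q_\delta}(\xi^*)$. Summing (3.2) over the whole interval therefore yields
$$\limsup_j\frac1{\Lambda_j}\sum_{k=m_j}^{n_j-1}\alpha_kw_k(q_\delta)\le0.\tag{3.8}$$

Let $\mathfrak m^\delta$ be a weak* cluster point of the functionals $t\mapsto\Lambda_j^{-1}\sum_{k=m_j}^{n_j-1}\alpha_kt_k$. It is a Banach limit, because (a) and (b) give
$$\Big|\sum_{k=m_j}^{n_j-1}\alpha_k(t_{k+1}-t_k)\Big|\le\|t\|_\infty\Big(\alpha_{m_j}+\alpha_{n_j}+\sum_{k=m_j}^{n_j-1}|\alpha_{k+1}-\alpha_k|\Big)\to0.$$
By (3.7) and (3.8), the three quantities in (3.5), computed with $\mathfrak m^\delta$, are at most $O(\sqrt\delta)$. Any weak* cluster point $\mathfrak m$ of $\mathfrak m^\delta$ as $\delta\to0$ satisfies (3.5).

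**Step 4 (extraction of a rotating sequence).** Let $J$ be a compact interval containing all $w_n(c)$. In the compact metrizable space $Z=(Y\times J)^{\{0,1,2,\dots\}}$ consider the points
$$\zeta_n=\big(\xi_{n+k},w_{n+k}(c)\big)_{k\ge0}.$$
By the Riesz representation theorem, $\int f\,d\pi=\mathfrak m_nf(\zeta_n)$ for continuous $f$ defines a shift-invariant Borel probability measure $\pi$ on $Z$. Every point of its support is a cluster point of $\{\zeta_n\}$. Denote the coordinates on $Z$ by $(u_k,s_k,\omega_k)$, and put $\rho_k=s_k-\|u_k\|^2$, a bounded Borel function.

A nonnegative continuous function with integral zero vanishes on the support. Hence (3.5), which includes the case $q=c$, gives on the support
$$\rho_k+\|u_k-c\|^2=r^2,\qquad\langle u_k-c,q-c\rangle\le0\quad(q\in Q).\tag{3.9}$$
By (3.3), at each point of the support,
$$\rho_{k+1}+\|u_{k+1}-Tz\|^2\le\rho_k+\|u_k-z\|^2\qquad\forall z\in C.$$
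Take $z=u_k$. Since $\rho_k$ and $\rho_{k+1}$ have the same integral, almost everywhere
$$\rho_{k+1}=\rho_k,\qquad u_{k+1}=Tu_k\qquad(k\ge0).\tag{3.10}$$
Consequently $\|u_{k+1}-u_{l+1}\|\le\|u_k-u_l\|$ almost everywhere. The integrals again agree, so almost everywhere
$$\|u_{k+1}-u_{l+1}\|=\|u_k-u_l\|\qquad(k,l\ge0).\tag{3.11}$$
Finally, $\int\omega_k\,d\pi=\mathfrak m_nw_n(c)\le0$. By Fatou's lemma,
$$\liminf_{N\to\infty}\frac1N\sum_{k=1}^N\omega_k\le0\tag{3.12}$$
on a set of positive measure. Fix one point of the support satisfying (3.9)–(3.12).

By (3.9)–(3.11), $\langle u_k-c,u_l-c\rangle$ is unchanged when both indices increase by one. Thus there is a linear isometry $U$ of $H_0=\overline{\operatorname{span}}\{u_k-c\}$ into itself with $u_k=c+U^kv$, where $v=u_0-c$. By Lemma 2.4, the Cesàro means of $u_k$ converge to $q=c+Pv\in D$.

Expanding $\|u_{k+1}-Tq\|^2\le\|u_k-q\|^2$ gives
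$$\|q-Tq\|^2+2\langle u_{k+1}-q,q-Tq\rangle\le\|u_k-q\|^2-\|u_{k+1}-q\|^2.$$
Averaging over $k$, we find $Tq=q$, so $q\in K\cap D\subset Q$. Now (3.9) gives $\|Pv\|^2=\langle u_0-c,q-c\rangle\le0$. Hence $PU^kv=0$ for every $k$, and $P=0$ on $H_0$. Extend $U$ by $-I$ on $H_0^\perp$. Then $\operatorname{Fix}(U)=\{0\}$.

Our point is a cluster point of $\{\zeta_n\}$. Fix a metric on $Y$, and choose indices $\nu_j$ such that, for all $k\le(j+1)^2$,
$$\operatorname{dist}\big(\xi_{\nu_j+k},(u_k,s_k)\big)\le1/j,\qquad|w_{\nu_j+k}(c)-\omega_k|\le1/j.$$
Define $z_k=x_{\nu_j+k}$ for $j^2\le k<(j+1)^2$. Continuous functions on $Y$ are uniformly continuous, so $z_k-u_k\rightharpoonup0$ and, by (3.9), $\|z_k-c\|\to r$. Thus $\{z_k\}$ rotates about $c$.

Unless $k+1$ is a square, the $k$th term in (R) differs from $\omega_k$ by at most $1/j$. The exceptional terms are bounded and have density zero. So (3.12) gives $W\le0$, contradicting (R). This proves the sufficiency of (R) in (ii).

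**Step 5 (strong convergence).** Assume also that $A$ is strictly pseudomonotone. Then (1.2) has at most one solution.

We know that $\{x_n\}$ is relatively compact with cluster points in $K$. If $x_{n_j}\to z\in K$, then $x_{n_j+1}\to z$ by (3.2). Hence $x_{n+1}-x_n\to0$.

Fix $q\in K$, and let $K_q\subset K$ be the closed convex hull of $q$ and the cluster points. This set is compact. Schauder's theorem, applied to $P_{K_q}(I-A)$, gives $p\in K_q$ with $\langle Ap,z-p\rangle\ge0$ for all $z\in K_q$. Thus $\langle Az,z-p\rangle>0$ for every cluster point $z\ne p$.

Given $\varepsilon>0$, compactness now yields $\beta>0$ such that $w_n(p)\ge\beta$ whenever $n$ is large and $\|x_n-p\|\ge\varepsilon$. For large such $n$, (3.2) gives
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\beta\alpha_n.$$
Since $\sum\alpha_n=\infty$, we have $\|x_n-p\|<\varepsilon$ infinitely often. The same inequality and $x_{n+1}-x_n\to0$ then show that $\|x_n-p\|\le2\varepsilon$ eventually. So $x_n\to p$.

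In particular, $p$ does not depend on $q$, and $\langle Ap,q-p\rangle\ge0$ for all $q\in K$. This proves sufficiency in (i).

**Step 6 (necessity of (R)).** Let $\{z_n\}$ rotate about $c$ with $W\le0$. We construct admissible data with $\operatorname{Fix}(\mathcal T)=\{c\}$ and a sequence (1.1) with $\|x_n-c\|\to r>0$. This will prove that (R) is necessary in both (i) and (ii).

After translating and discarding finitely many terms, assume $c=0$ and $0<\|z_n\|\le2r$. Put
$$e_n=z_n/\|z_n\|,\qquad\omega_n=\langle\mu Fz_n-\gamma Vz_{n-1},e_n\rangle\quad(n\ge2).$$
The Cesàro means of the bounded sequence $\{\omega_n\}$ have lower limit $W/r\le0$. We can therefore divide $\{2,3,\dots\}$ into consecutive blocks $J_j$, of nondecreasing lengths $\ell_j$, such that

- the average $\bar\omega_j$ of $\omega_n$ over $J_j$ is at most $1/j$;
- $\big|\|z_n\|-r\big|\le1/j$ for $n\in J_j$ and $j\ge2$.

For $n\in J_j$ define
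$$\alpha_n=\frac1{j\ell_j},\qquad\varepsilon_n=\Big(1+\sum_{2\le k<n}\alpha_k\Big)^{-1},\qquad t_n=r-\varepsilon_n-\sum_{k\in J_j,\,k<n}\alpha_k(\omega_k-\bar\omega_j).$$
The steps are nonincreasing and satisfy (a) and (b). We have $\varepsilon_n\to0$, $\varepsilon_n\ge1/(2+\log j)$, and $\varepsilon_n-\varepsilon_{n+1}=o(\alpha_n)$. The sum in $t_n$ is $O(1/j)$ and vanishes when extended over the whole block. Hence $t_n\to r$, $\alpha_n/\varepsilon_n\to0$, and, for large $n$,
$$\|z_n\|-t_n-\alpha_n\ge\varepsilon_n/2,\qquad t_{n+1}\le t_n-\alpha_n\omega_n+o(\alpha_n).\tag{3.13}$$

Let $C_0=\{z\in C:\|z\|\le2r\}$ and $M=\mu\sup_{C_0}\|F\|+\gamma\sup_{C_0}\|V\|$. For large $n$, consider any $t\in[t_n,t_n+\alpha_n]$ and any $x\in C$ with
$$\|x-t_{n-1}e_{n-1}\|\le(M+1)\alpha_{n-1}.$$
Both $x$ and $y=te_n$ lie in $C_0$. Put
$$g=\mu Fy-\gamma Vx,\qquad x^+=P_C(y-\alpha_ng),\qquad b=y-\alpha_ng-x^+.$$
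Then $\|x^+-y\|\le M\alpha_n$ and $\|b\|\le M\alpha_n$. Lemma 2.3 gives $\langle b,z_n-x^+\rangle\le0$, so
$$(\|z_n\|-t)\langle b,e_n\rangle\le\langle b,x^+-y\rangle\le M^2\alpha_n^2.$$
By (3.13), $\langle b,e_n\rangle\le2M^2\alpha_n^2/\varepsilon_n=o(\alpha_n)$.

Moreover, $y-z_n\to0$ and $x-z_{n-1}\to0$, uniformly over the choices of $t$ and $x$. So $\langle g,e_n\rangle=\omega_n+o(1)$ uniformly. Since
$$\|x^+\|\ge\langle x^+,e_n\rangle=t-\alpha_n\langle g,e_n\rangle-\langle b,e_n\rangle,$$
(3.13) shows that there are numbers $0\le\sigma_n\to0$, independent of $t$ and $x$, such that
$$\|x^+-t_ne_n\|\le(M+1)\alpha_n,\qquad\|x^+\|\ge t_{n+1}+(t-t_n)-\sigma_n\alpha_n.\tag{3.14}$$

Take $n_0$ so large that these estimates hold, with $\sigma_n\le1$, $\alpha_n<1$, and $t_n\ge r/2$, for all $n\ge n_0-1$. Starting from $x_{n_0}=t_{n_0-1}e_{n_0-1}$, define
$$y_n=(t_n+\sigma_n\alpha_n)e_n,\qquad x_{n+1}=P_C\big[y_n-\alpha_n(\mu Fy_n-\gamma Vx_n)\big].$$
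By (3.14) and induction, $x_n-z_{n-1}\to0$ and $\|x_n\|\ge t_n$ for $n>n_0$. Thus $\theta_n=\|y_n\|/\|x_n\|$ satisfies $\theta_n\to1$ and $(\theta_n-1)^+=o(\alpha_n)$.

By (2.1), $Ux_n/\|x_n\|-e_n\rightharpoonup0$. Lemma 2.5 gives orthogonal operators $R_n$, converging pointwise to $I$, with $R_nUx_n=\|x_n\|e_n$. Define
$$T_nz=P_{C_0}(\theta_nR_nUz),\qquad Tz=P_{C_0}(Uz)\qquad(z\in C).$$
Then $T_nx_n=y_n$, $T_n0=0$, and $T_n\to T$ pointwise. Also,
$$\|T_nz-T_nz'\|\le\min\{\theta_n\|z-z'\|,4r\}\le\|z-z'\|+4r(\theta_n-1)^+,$$
so $\{T_n\}$ is nearly nonexpansive and (d) holds.

If $Tz=z$, Lemma 2.3 gives $\|Uz\|^2\ge\|Uz-z\|^2+\|z\|^2$. Hence $Uz=z$ and $z=0$. Therefore $\operatorname{Fix}(T)=\operatorname{Fix}(\mathcal T)=\{0\}$. After renumbering from $n_0+1$, the data are admissible, $\{x_n\}$ satisfies (1.1), and $\|x_n\|\to r$.

**Step 7 (necessity of strict pseudomonotonicity).** Suppose $x\ne y$ and $\langle Ax,y-x\rangle\ge0\ge\langle Ay,y-x\rangle$. Take $T_n=P_{[x,y]}$, $x_1=x$, and $\alpha_n=\varepsilon/n$. For small $\varepsilon>0$, the iterates stay within distance one of $[x,y]$. But both $x$ and $y$ solve (1.2), so the pair is not convergent. ∎

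The mappings built in Step 6 need not satisfy (c). We do not claim that (R) remains necessary when only a single mapping, or only sequences satisfying (c), are allowed.

We next give a sufficient condition that involves only pairs of points. Put
$$\Delta(x,y)=\mu\langle Fx-Fy,x-y\rangle-\gamma\|Vx-Vy\|\,\|x-y\|.$$

**Corollary 3.2.** *Let $F,V$ be as in Theorem 3.1. Suppose that every bounded sequence $\{u_n\}$ in $C$ with $\limsup_{m,n\to\infty}\Delta(u_m,u_n)\le0$ converges strongly. Then $(\mu F,\gamma V)$ is convergent.*

*Proof.* Testing the sequence $x,y,x,y,\dots$ shows that $\Delta(x,y)>0$ for $x\ne y$. So $A$ is strictly monotone, and it remains to verify (R).

Suppose that $z_n=c+U^nv+h_n$ rotates about $c$ with $W\le0$. Let $\mathfrak m$ be a weak* cluster point of Cesàro averages along which the lower limit $W$ is attained. It is a Banach limit, and Lemma 2.4 gives $\mathfrak m_n\langle z_n-c,h\rangle=0$ for all $h\in H$. With $G_n=\mu Fz_{n+1}-\gamma Vz_n$, it follows that
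$$\mathfrak m_n\mathfrak m_k\langle G_n-G_k,z_{n+1}-z_{k+1}\rangle=2W.\tag{3.15}$$

The positive operator $S$ defined by $\langle Sh,h\rangle=\mathfrak m_k\langle h,U^kv\rangle^2$ has trace at most $\|v\|^2$, by Bessel's inequality. Hence $S$ is compact, and $\langle Sh_n,h_n\rangle\to0$ because $h_n\rightharpoonup0$. From
$$\langle z_n-c,z_k-c\rangle=\langle U^nv,U^kv\rangle+\langle h_n,U^kv\rangle+\langle z_n-c,h_k\rangle$$
we obtain
$$\mathfrak m_n\mathfrak m_k\big|\|z_n-z_k\|^2-2r^2+2\langle U^nv,U^kv\rangle\big|=0.$$
As $U$ is an isometry, this implies $\mathfrak m_n\mathfrak m_k\big|\|z_{n+1}-z_{k+1}\|-\|z_n-z_k\|\big|=0$. Apply shift invariance to the $F$-term of (3.15) and the Cauchy–Schwarz inequality to its $V$-term. We get $\mathfrak m_n\mathfrak m_k\Delta(z_n,z_k)\le2W\le0$. Thus $\varphi(n)=\mathfrak m_k\Delta(z_n,z_k)\ge0$ has mean zero.

Regard $\mathfrak m$ as a finitely additive probability on $\mathbb N$. Since $\mathfrak m_k\|z_k-z_n\|^2\ge r^2$ and the sequence is bounded, the sets $E_n=\{k:\|z_k-z_n\|\ge r/2\}$ all have measure at least some $\delta>0$. Choose indices inductively so that
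$$\varphi(n_j)\le4^{-j}\delta,\qquad n_j\in E_{n_{j-1}}\ (j>1),\qquad\Delta(z_{n_i},z_{n_j})\le2^{-i}\ (i<j).$$
This is possible: the first requirement excludes a null set, and by Markov's inequality the last excludes a set of measure at most $\sum_{i<j}2^{-i}\delta<\delta$. The sequence $\{z_{n_j}\}$ satisfies the limit condition in the hypothesis but is not Cauchy, a contradiction. ∎

**Corollary 3.3.** *Let $F$ be Lipschitzian and $\eta$-strongly monotone, let $V$ be $L$-Lipschitzian, and suppose $\gamma L<\mu\eta$. For all admissible data and every $x_1\in C$, the sequence (1.1) converges strongly to the unique solution of (1.2).*

*Proof.* Here $\Delta(x,y)\ge(\mu\eta-\gamma L)\|x-y\|^2$, and (3.1) holds if $C$ is unbounded. Apply Corollary 3.2 and Theorem 3.1(iii). ∎

This contains Theorem 1.1: unless $C$ is a single point, $\kappa\ge\eta$, and so $\tau\le1-|1-\mu\eta|\le\mu\eta$. The next result is the exact replacement for (1.3) when only the Lipschitz constant of $V$ is known. For $\gamma=0$ it characterizes the operators that can be used in Yamada's method with admissible data.

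**Corollary 3.4.** *Let $F$ be uniformly continuous on bounded sets and let $L\ge0$. The pair $(\mu F,\gamma V)$ is convergent for every $L$-Lipschitzian $V:C\to H$ if and only if $B=\mu F-\gamma LI$ is strictly monotone and of class $(S)_+$.*

*Proof.* Suppose $B$ has these properties. We have $\Delta(x,y)\ge\langle Bx-By,x-y\rangle\ge0$. So a sequence as in Corollary 3.2 satisfies $\langle Bu_m-Bu_n,u_m-u_n\rangle\to0$. Every subsequence has a further subsequence with $u_n\rightharpoonup u$, $Bu_n\rightharpoonup b$, and $\langle Bu_n,u_n\rangle\to\beta$. Taking iterated limits gives $\beta=\langle b,u\rangle$. Hence $\langle Bu_n,u_n-u\rangle\to0$ and $u_n\to u$ along it. By continuity and strict monotonicity, any two cluster points coincide. So Corollary 3.2 applies.

Conversely, suppose all these pairs are convergent, so that they satisfy (R). For distinct points $c\pm v\in C$, take $V=-LI$ and $z_n=c+(-1)^nv$. Then
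$$0<2W=\langle B(c+v)-B(c-v),v\rangle,$$
so $B$ is strictly monotone.

If $B$ is not of class $(S)_+$, there are $u_j\rightharpoonup c$ with $\|u_j-c\|\to r>0$ and $\limsup_j\langle Bu_j,u_j-c\rangle\le0$. Take $V=LI$ and $z_n=u_j$ for $j^2\le n<(j+1)^2$. This sequence rotates about $c$, with $U=-I$ and $v=0$, and it has $W\le0$. This contradicts (R). ∎

For an individual pair of matrices, the criterion reduces to lines and planes.

**Corollary 3.5.** *Let $H=\mathbb R^d$, let $0$ be an interior point of $C$, and let $F,V$ be linear. The pair $(\mu F,\gamma V)$ is convergent if and only if*
$$\mu\langle Fa,a\rangle>\gamma|\langle Va,a\rangle|\tag{3.16}$$
*for every unit vector $a$, and*
$$\mu\big(\langle Fa,a\rangle+\langle Fb,b\rangle\big)>\gamma\sqrt{\big(\langle Va,a\rangle+\langle Vb,b\rangle\big)^2+\big(\langle Va,b\rangle-\langle Vb,a\rangle\big)^2}\tag{3.17}$$
*for every orthonormal pair $a,b$.*

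*Proof.* Testing at $x=0$ shows that $A$ is strictly pseudomonotone exactly when $\langle Aa,a\rangle>0$ for all $a\ne0$.

If $U$ is orthogonal and $\operatorname{Fix}(U)=\{0\}$, then $U^nv$ is the sum of a term $(-1)^nv_0$ and multiples of circular motions $(\cos n\theta)a+(\sin n\theta)b$, with $a,b$ orthonormal and with distinct frequencies $\theta\in(0,\pi)$. In (R), the terms containing $c$ and the products of different frequencies average to zero. The alternating term contributes $\langle(\mu F+\gamma V)v_0,v_0\rangle$. A circular motion contributes one half of
$$\mu\big(\langle Fa,a\rangle+\langle Fb,b\rangle\big)-\gamma\cos\theta\,\big(\langle Va,a\rangle+\langle Vb,b\rangle\big)-\gamma\sin\theta\,\big(\langle Va,b\rangle-\langle Vb,a\rangle\big).\tag{3.18}$$
Each of these motions, suitably scaled, is itself a rotating sequence in $C$. By Theorem 3.1, convergence is therefore equivalent to (3.16) together with positivity of (3.18) for $0<\theta<\pi$.

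Replacing $b$ by $-b$ covers negative $\theta$, and (3.16) covers $\theta=0,\pi$. Minimizing (3.18) over all $\theta$ gives (3.17). ∎

## 4. Application

In image recovery, constraints are often expressed as fixed point sets, and a convex criterion selects one feasible image. Corollary 3.4 allows criteria that are not uniformly convex.

**Theorem 4.1.** *Let $C$ be bounded, and let $S_1,\dots,S_N:C\to C$ be nonexpansive with $K=\bigcap_i\operatorname{Fix}(S_i)\ne\emptyset$. Let $\lambda_i>0$ with $\sum_i\lambda_i=1$. Let $\Theta:H\to\mathbb R$ be strictly convex and Fréchet differentiable, with $\nabla\Theta$ uniformly continuous on $C$. Assume that, for sequences in $C$,*
$$u_n\rightharpoonup u,\quad\Theta(u_n)\to\Theta(u)\quad\Longrightarrow\quad u_n\to u.\tag{4.1}$$
*If $\alpha_n\in(0,1)$ satisfies* (a) *and* (b)*, then, for every $x_1\in C$, the sequence*
$$x_{n+1}=P_C\Big[(I-\alpha_n\nabla\Theta)\sum_{i=1}^N\lambda_iS_ix_n\Big]$$
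*converges strongly to the unique minimizer of $\Theta$ on $K$.*

*Proof.* The mapping $T=\sum_i\lambda_iS_i$ is nonexpansive and $\operatorname{Fix}(T)=K$ (see [22]). The operator $F=\nabla\Theta$ is strictly monotone.

Let $u_n\rightharpoonup u$ and $\limsup\langle Fu_n,u_n-u\rangle\le0$. The inequality $\Theta(u_n)\le\Theta(u)+\langle Fu_n,u_n-u\rangle$ and weak lower semicontinuity give $\Theta(u_n)\to\Theta(u)$. By (4.1), $F$ is of class $(S)_+$. Apply Corollary 3.4 with $\mu=1$ and $\gamma=0$. Problem (1.2) is then the optimality condition for $\Theta$ on $K$. ∎

For instance, let $S$ be an injective compact linear operator on an infinite-dimensional $H$, let $b\in H$, and put
$$\Theta(x)=\tfrac12\|Sx-b\|^2+h(\|x\|),$$
where $h(t)=t^2/2$ for $t\le1$ and $h(t)=t-1/2$ for $t\ge1$. This function is strictly convex and has a Lipschitzian gradient. Both summands are weakly lower semicontinuous, so the premises of (4.1) force $\|u_n\|\to\|u\|$, and hence $u_n\to u$. Thus Theorem 4.1 applies.

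On the other hand, for an orthonormal sequence $\{e_j\}$,
$$\langle\nabla\Theta(2e_j)-\nabla\Theta(e_j),e_j\rangle=\|Se_j\|^2\to0.$$
So $\nabla\Theta$ has no uniform modulus of monotonicity on the ball of radius $2$, and Theorem 1.1 does not apply there.

## 5. Examples

In both examples, $F=I$ and $\mu=\gamma=1$.

**Example 5.1.** Let $C$ be the closed unit disc in $\mathbb R^2$, and consider
$$V_1(s,t)=(Lt,0),\qquad V_2(s,t)=(-Lt,Ls).$$
Both mappings have Lipschitz constant $L$, so Theorem 1.1 requires $L<1$. By Corollary 3.5, $(I,V_1)$ is convergent exactly when $L<2$, whereas $(I,V_2)$ is convergent exactly when $L<1$.

Take $V_1$ with $L=3/2$, let $\alpha_n=1/(n+1)$, and let $T_n$ be the rotation through $\pi/2+(-1)^n/\sqrt n$. Both (1.3) and (c) fail, but $x_n\to0$ for every starting point.

The operator $I-V_2$ is strongly monotone for every $L$. Yet if $L=1$ and $T_n=V_2$, then $x_{n+1}=V_2x_n$, and every nonzero orbit has period four. Thus strong monotonicity of $\mu F-\gamma V$ cannot replace (R).

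**Example 5.2.** Let $C$ be the closed unit ball of $\ell^2$, with standard basis $\{e_j\}$. Define $Se_j=\frac j{j+1}e_j$ and $Vx=\|Sx\|e_1$. Then $\|Vx-Vy\|<\|x-y\|$ for $x\ne y$, and $V(C)$ is relatively compact.

A sequence as in Corollary 3.2 is Cauchy along every subsequence on which $Vu_n$ converges, so it is relatively compact. Its cluster points coincide because $\Delta>0$ off the diagonal. Hence the viscosity iteration
$$x_{n+1}=\alpha_nVx_n+(1-\alpha_n)T_nx_n$$
converges strongly for all admissible data.

For every $t\in(1/2,1]$, however, $\|V(te_j)-V0\|>1/2$ for large $j$. So there is no $\delta>0$ such that $\|x-y\|<1/2+\delta$ implies $\|Vx-Vy\|<1/2$. Thus $V$ is not a Meir–Keeler contraction and lies outside the class treated in [13].
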